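# The Limits of Control Variates for Gibbs Samplers with Nearly Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dellaportas and Kontoyiannis showed that control variates built from the co-ordinate functions remove all the variance when a co-ordinate mean of a Gaussian is estimated by random-scan Gibbs sampling. They proposed the same control variates for approximately Gaussian targets. We ask how far any other treatment of the same run can improve on this proposal.

The sampler is single-site and stationary. The target is within $\varepsilon$ of a known Gaussian, both in its log-density and in the standardized Hessian of its log-density. An estimator may use the exact unnormalized density at every point that differs from a visited state in a bounded number of co-ordinates. Let $\tau_1\ge\tau_2\ge\cdots$ be the relaxation times of the linear modes of the Gaussian sampler.

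After $n$ steps, co-ordinate control variates give mean squared error $O(\varepsilon^2\tau_1/n)$. For fixed $\alpha>0$ and large $n\ge\tau_1$, we prove that every estimator has worst-case mean squared error at least of order $\varepsilon^2\tau_m/n$, for each index $m\ge n^\alpha$. This holds for every covariance matrix, with no logarithmic loss. We also construct an estimator that does better when few modes are slow. It follows that, for runs with $n\ge\tau_1^{1+\beta}$ and fixed $\beta>0$, the rate $\varepsilon^2\tau_1/n$ is minimax if and only if a polynomial number (in $n$) of the $\tau_i$ are comparable to $\tau_1$. If $(\log n)^5$ of them are, the possible gain is at most polylogarithmic.

## 1 Introduction

Control variates are attractive in Markov chain Monte Carlo (MCMC) because they can be applied after the simulation has ended. If the chain has kernel $P$ and stationary law $\pi$, then $U=G-PG$ has mean zero for every integrable $G$ (Henderson, 1997). It can therefore be subtracted from the function $F$ whose mean is wanted. If $G$ solves the Poisson equation for $F$, no variance remains.

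Dellaportas and Kontoyiannis (2010) found that this solution is linear when $\pi$ is Gaussian, $P$ is the random-scan Gibbs kernel and $F$ is a co-ordinate. Since posteriors are often close to Gaussian, they recommended the co-ordinate functions as a default choice of $G$. They also gave a consistent estimator of the best coefficients. Versions for other samplers were developed by Berg et al. (2019) and Alexopoulos et al. (2023).

Much richer families of control variates are now available. They include polynomial families built from the score (Assaraf and Caffarel, 1999; Mira et al., 2013), kernel methods (Oates et al., 2017, 2019), and families fitted by minimizing an estimate of the asymptotic variance (Belomestny et al., 2020, 2023). South and Sutton (2024) give a survey. In fixed dimension, and under smoothness assumptions, some of these methods drive the asymptotic variance to zero. This suggests that co-ordinate functions are only a first approximation, and that enough post-processing might cancel the effect of slow mixing.

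We show that, in the worst case over nearly Gaussian targets, this depends on the number of slow modes of the sampler. When there are many, no post-processing improves on co-ordinate control variates by more than a constant factor.

### 1.1 Outline of the main results

Section 2 describes the setting. We fix a Gaussian $\gamma$ on $\mathbb R^d$, whose Gibbs sampler has linear modes with relaxation times $\tau_1\ge\dots\ge\tau_d$. The target is $\pi\propto e^W\gamma$, where $W$ and its standardized Hessian are bounded by $\varepsilon\le1/2$. The mean of one standardized co-ordinate is to be estimated from a stationary run of length $n$.

An estimator is *$q$-local* if it uses only the run and the values of $W$ at points that differ from a visited state in at most $q$ co-ordinates. Already for $q=1$, it knows every full conditional density and the score at every visited state. It can thus form $G-PG$ for any $G$, and any score-based control variate, and fit them to the run at unlimited cost. Let $\mathcal R_q$ be the minimax mean squared error of such estimators.

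The benchmark is Proposition 2: co-ordinate control variates achieve $C\varepsilon^2\tau_1/n$. Our *first main result*, Theorem 1 in Section 3, states that for large $n\ge\tau_1$,
$$\mathcal R_q\ \ge\ c(q,\alpha)\,\frac{\varepsilon^2\tau_m}{n}\qquad\text{whenever } n^\alpha\le m\le d .$$
Our *second main result*, Theorem 2 in Section 4, gives an explicit estimator showing that, for $n\ge2\tau_1$,
$$\mathcal R_q\ \le\ \frac{C\varepsilon^2}{n}\,\max_{m}\ \frac{\tau_m\log(m+1)}{\log(n/\tau_1)} .$$
Together they yield Corollary 1:

> For runs with $n\ge\tau_1^{1+\beta}$, the rate $\varepsilon^2\tau_1/n$ is minimax among $q$-local estimators if and only if, for some fixed $\alpha>0$, at least $n^\alpha$ modes have relaxation time at least $\alpha\tau_1$.

Section 5 gives examples on both sides of this dichotomy. Section 6 treats runs of superpolynomial length. There we show that $(\log n)^5$ slow modes already limit the gain to a factor $O((\log n)^4)$. The more technical proofs are in the Appendix.

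### 1.2 Related work

Greenwood et al. (1998) obtained asymptotic information bounds for Gibbs samplers, for estimators that see the run but cannot evaluate the target. Lower bounds with evaluations go back to Bakhvalov (1959). The closest for our purposes are those of Blanchet et al. (2023), for control variates with independent nodes in fixed dimension, and those of Creutzig et al. (2009), for Lipschitz functionals in infinite dimension. Neither involves a Markov chain. Johndrow et al. (2020) prove limits for a different device, namely data subsampling within MCMC. We know of no earlier result showing that the relaxation time survives arbitrary post-processing with exact access to the conditionals.

The proof of Theorem 3 adapts Bakhvalov's method of hidden bumps. Under a Gaussian measure this loses logarithms, because a smooth bump of small mass must also have small height. For Theorem 1 we use a Gaussian prior, as in average-case analysis (Ritter, 2000), whose main component is a random polynomial of mixed $p$-spin type. The new step is to interpolate the constant function *exactly*, on the entire uncountable set seen by the estimator, at a cost proportional to the number of relaxation times in the run.

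The spectrum of the Gaussian Gibbs sampler was studied by Amit (1996), who also treated bounded perturbations, and by Roberts and Sahu (1997). Ascolani et al. (2024) give gap bounds for general strongly log-concave targets. The estimator of Theorem 2 combines likelihood-ratio control variates (Owen and Zhou, 2000) with a growing basis (Portier and Segers, 2019).

## 2 Control Variates for Nearly Gaussian Targets

### 2.1 The setting

Let $\gamma=N(0,Q^{-1})$ on $\mathbb R^d$. Gibbs sampling is unaffected by shifting and rescaling co-ordinates, so we take $Q_{jj}=1$ for all $j$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $Q$, with orthonormal eigenvectors $s_i$, and put
$$\xi_i(x)=\sqrt{\lambda_i}\,\langle s_i,x\rangle,\qquad \tau_i=d/\lambda_i .$$
The *modes* $\xi_i$ are independent standard normals under $\gamma$. The Gibbs kernel of $\gamma$ multiplies $\xi_i$ by $1-1/\tau_i$. Since $Q$ has trace $d$,
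$$\tau_1\ge d,\qquad \tau_{\lceil d/2\rceil}\ge d/2,\qquad \tau_d\ge1. \tag{1}$$

For $0<\varepsilon\le1/2$, let $\mathcal W_\varepsilon$ be the class of $C^2$ functions $W$ such that, everywhere,
$$|W|\le\varepsilon,\qquad -\varepsilon Q\preceq\nabla^2W\preceq\varepsilon Q .$$
Taylor's formula then gives $|\nabla_\xi W|\le2\varepsilon$, where $\nabla_\xi$ is the gradient in the variables $\xi_i$. The target is $\pi=e^W\gamma/\gamma(e^W)$. Its density and its conditional densities are within a factor $3$ of those of $\gamma$.

Write $E_j$ for expectation under $\pi$ given all co-ordinates but the $j$th. The chain $X_0,\dots,X_{n-1}$ has $X_0\sim\pi$ and kernel $P=d^{-1}\sum_jE_j$. We write $\mu_n(g)=n^{-1}\sum_{t<n}g(X_t)$. Integration by parts gives
$$x_j-E_jx_j=(Qx)_j-E_j\partial_jW. \tag{2}$$
The quantity of interest is $\pi(F)$, where $F(x)=x_1/\sigma$ and $\sigma^2=(Q^{-1})_{11}$.

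For an integer $q\ge0$, let
$$\mathcal N_q=\{x:\ x\text{ differs from some }X_t\text{ in at most }q\text{ co-ordinates}\}.$$
A *$q$-local estimator* $\hat\mu$ is a measurable function of the path and of the restriction of $W$ to $\mathcal N_q$. It may depend on $Q$, $\varepsilon$ and $n$. Define
$$\mathcal R_q=\inf_{\hat\mu}\ \sup_{W\in\mathcal W_\varepsilon}E\big[(\hat\mu-\pi(F))^2\big].$$
Randomization cannot lower this risk, by Jensen's inequality.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 2 and in Theorem 2. In the proofs of the lower bounds they depend only on $q$ and $\alpha$.

### 2.2 Co-ordinate control variates

Let $\mathcal E_\pi(h)=d^{-1}\sum_j\pi((h-E_jh)^2)$ be the Dirichlet form. For $g$ of mean zero, let
$$\|g\|_{-1,\pi}=\sup\{\pi(gh):\mathcal E_\pi(h)\le1\}.$$
We use three standard facts.

* **(a)** Since $P$ is positive semidefinite, the spectral theorem gives $n\operatorname{Var}\mu_n(g)\le2\|g\|_{-1,\pi}^2$. It also shows that the asymptotic variance is at least $\|g\|^2_{-1,\pi}$.
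* **(b)** Variances and Dirichlet forms under $\pi$ and $\gamma$ agree within a factor $3$. This is because variances and mean conditional variances are infima of integrals of squares.
* **(c)** If $g=\sum_jg_j$ with $E_jg_j=0$, then $\|g\|^2_{-1,\pi}\le d\sum_j\pi(g_j^2)$, by Cauchy–Schwarz.

Let $h_\nu$, for multi-indices $\nu=(\nu_1,\dots,\nu_d)$, be the orthonormal Hermite polynomials in $\xi$. Write $|\nu|=\sum_i\nu_i$.

**Proposition 1.** *If $g=\sum_{\nu\ne0}g_\nu h_\nu\in L_2(\gamma)$, then*
$$\|g\|_{-1,\gamma}^2\le\sum_\nu g_\nu^2\Big[d+\Big(\sum_i\nu_i/\tau_i\Big)^{-1}\Big].$$
*Consequently $P$ has spectral gap at least $1/(18\tau_1)$, for every $W\in\mathcal W_\varepsilon$.*

**Proof.** It is enough to treat polynomial $g$. Let $\partial_j^*=(Qx)_j-\partial_j$ and $\mathcal L=\sum_j\partial_j^*\partial_j$, so that $\mathcal Lh_\nu=(\sum_i\nu_i\lambda_i)h_\nu$. Put $H=\mathcal L^{-1}g$ and $g_j=\partial_j^*\partial_jH$. Each $g_j$ has conditional mean zero under $\gamma$. Since $\partial_j\partial_j^*-\partial_j^*\partial_j=1$,
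$$\sum_j\gamma(g_j^2)=\sum_j\gamma\big((\partial_j^2H)^2\big)+\gamma(|\nabla H|^2)\le\gamma(g^2)+\gamma(g\,\mathcal L^{-1}g).$$
The last step uses Bochner's identity, $\gamma((\mathcal LH)^2)=\gamma(\|\nabla^2H\|_{\rm HS}^2)+\gamma(\langle\nabla H,Q\nabla H\rangle)$. Now apply (c). The bracket in the statement is at most $2\tau_1$, so the gap bound follows from (b). $\square$

Let $U_j=x_j-Px_j$, and let $\theta^\circ=d\,Q^{-1}e_1/\sigma$. These are the control variates and the coefficients that Dellaportas and Kontoyiannis (2010, Theorem 1) show to be exact when $W=0$.

**Proposition 2.** *For every $W\in\mathcal W_\varepsilon$ and $n\ge1$,*
$$E\big[(\mu_n(F-\langle\theta^\circ,U\rangle)-\pi(F))^2\big]\le C\varepsilon^2\tau_1/n .$$
*In particular $\mathcal R_1\le C\varepsilon^2\tau_1/n$, and the asymptotic variance with optimal coefficients is at most $C\varepsilon^2\tau_1$.*

**Proof.** Put $v=\theta^\circ/d$. Then $F=\langle v,Qx\rangle$, $\langle v,Qv\rangle=1$ and $d|v|^2\le\tau_1$. By (2),
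$$F-\langle\theta^\circ,U\rangle=\partial_vW-\sum_jv_j(I-E_j)\partial_jW .$$
We have $|\nabla_\xi\partial_vW|\le\varepsilon$ and $|\partial_j^2W|\le\varepsilon$. By the Gaussian Poincaré inequality and (b), both $\operatorname{Var}_\pi(\partial_vW)$ and each $\pi(((I-E_j)\partial_jW)^2)$ are at most $3\varepsilon^2$.

The gap bound shows that the first term, centred, has squared norm $\|\cdot\|^2_{-1,\pi}$ at most $54\varepsilon^2\tau_1$. By (c), the sum has squared norm at most $3\varepsilon^2\tau_1$. Apply (a). $\square$

## 3 A Lower Bound for All Local Estimators

**Theorem 1.** *For every $q\ge1$ and $\alpha\in(0,1)$ there are $c>0$ and $n_0$, depending only on $q$ and $\alpha$, with the following property. For all $d$, $Q$ and $\varepsilon\in(0,1/2]$, if $n\ge\max\{\tau_1,n_0\}$ and $n^\alpha\le m\le d$, then*
$$\mathcal R_q\ge c\,\varepsilon^2\tau_m/n .$$

In the proof, $\pi(F)$ is governed by an unknown constant, which is masked by a random function of the slow modes. We show that the constant can be moved by order $\sqrt{\tau_m/n}$ while the mask compensates exactly at every point the estimator sees.

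Throughout, $n$ is large in terms of $q$ and $\alpha$. By (1), $d\le n$ and $1/n\le\lambda_i\le n$.

### 3.1 Slow variables

Put $k=\lceil n^{\alpha/3}\rceil$. The range $[1/n,n]$ is covered by $Ck\log n$ intervals whose endpoints have ratio $1-1/k$. One of them contains at least $k+2$ of $\lambda_1,\dots,\lambda_m$. Let $\lambda$ be the largest of these eigenvalues, and set
$$\tau=d/\lambda\in[\tau_m,n],\qquad\rho=1-1/\tau .$$

In the span of the corresponding modes, choose $k$ functions that are orthonormal under $\gamma$, are uncorrelated with $F$, and do not involve $x_1$. This imposes two linear constraints, so it is possible. Write the resulting vector as $Bx$, and let $b_j$ be the columns of $B$. Then
$$B^{\mathsf T}B\preceq Q,\qquad b_1=0,\qquad|b_j|\le1,\qquad\|B\|^2\le\lambda,\qquad\sum_j|b_j|^2\le k\lambda . \tag{3}$$
Moreover, under $\gamma$ the vector $B(Q-\lambda I)x$ has covariance at most $(\lambda/k)^2I$. Define
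$$w(x)=Bx/\sqrt k,\qquad K=\{x:\ |w(x)|\le2,\ |x|\le2n^4\}.$$

Given a path, let $\mathcal M_t$ consist of $X_t$ and of all points within $\ell_1$-distance $q+1$ of
$$\{x\in K:\ x\text{ differs from }X_t\text{ in at most }q\text{ co-ordinates}\}.$$

Let $A$ be the $(2q+1)\times d$ Vandermonde matrix whose $j$th column is $(1,j/d,\dots,(j/d)^{2q})^{\mathsf T}$. As in Prony's method, its role is to identify sparse vectors. Call a path *separated* if:

* **(S1)** for each $j$, any two distinct values taken by the $j$th co-ordinate along the path differ by at least $n^{-3}$;
* **(S2)** $|A(x-x')|\ge n^{-4q-8}|x-x'|$ for all $x,x'\in\mathcal N_q\cap K$.

The next result turns very accurate interpolation into exact interpolation. Here $\|\cdot\|_{C^2}$ is the supremum of the sum of the norms of a function, its gradient and its Hessian. It is important that $\kappa$ does not depend on the degree $D$.

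**Proposition 3.** *There is $\kappa=\kappa(q)>0$ such that the following holds for each $D$ and all $n$ large in terms of $q$ and $D$. There is a smooth map $\Psi$ from $\mathbb R^d$ to a Euclidean space, not depending on the path, with $\sum_l\|\Psi_l\|_{C^2}\le n^{-5}$. For every separated path and every polynomial $g$ of degree at most $D$, some vector $\mathbf g$ satisfies*
$$\langle\mathbf g,\Psi\rangle=g\ \text{ on }\mathcal N_q\cap K,\qquad|\mathbf g|\le n^\kappa\max_t\sup_{\mathcal M_t}|g| .$$

### 3.2 A random target

Fix $p=\lceil12(\kappa+3)/\alpha\rceil$ and $D=2p^2$. With $\Delta=k^{-1/4}$, we have
$$\Delta^p\le n^{-\kappa-3}. \tag{4}$$
Let $\Phi(w)=(w^{\otimes p},\dots,w^{\otimes D})$. Let $\omega=(\omega_0,J,J')$ be a standard Gaussian vector, where $\omega_0$ is a scalar and $J,J'$ have the dimensions of $\Phi,\Psi$.

Fix a smooth $\zeta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3/2]$ and $0$ on $[2,\infty)$. Define
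$$Z_\omega(x)=\zeta_0(|w(x)|)\,\zeta_0(|x|/n^4)\,\Big[\eta\,\omega_0+\langle J,\Phi(w(x))\rangle+\langle J',\Psi(x)\rangle\Big],$$
$$W_\omega=\log\big(1+\varepsilon'\sin F\,\sin Z_\omega\big).$$
Here $\varepsilon'=c_0\varepsilon$ and $\eta=\eta_0\sqrt{\tau/n}$, for small constants $c_0\le1/2$ and $\eta_0\le1/3$. Let $\pi_\omega$ be the corresponding target. For every $\omega$, we have $|W_\omega|\le\varepsilon$ and $\gamma(e^{W_\omega})\in[3/4,5/4]$. The constants in the next three propositions do not depend on $\eta_0$.

**Proposition 4.** *If $c_0$ is small enough, there are a number $a\ge c$ and a set $\Omega$ of probability at least $0.9$ such that every $\omega\in\Omega$ has $|\omega_0|\le3$, $W_\omega\in\mathcal W_\varepsilon$, and*
$$|\pi_\omega(F)-\varepsilon'a\sin(\eta\omega_0)|\le C\varepsilon'/n . \tag{5}$$
*Moreover, for $\omega\in\Omega$, at every point and for every $v\in\mathbb R^d$,*
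$$|\partial_vZ_\omega|\le C\big(|Bv|+n^{-3}|v|\big),\qquad|\partial_v^2Z_\omega|\le C\big(k^{-1/2}|Bv|^2+n^{-3}|v|^2\big). \tag{6}$$

Call a path *regular* if it is separated and
$$\big|\langle w(X_s),w(x)\rangle-\rho^{|s-t|}\big|\le\Delta\qquad\text{for all }s,t<n\text{ and }x\in\mathcal M_t. \tag{7}$$
This condition does not involve $\omega$.

**Proposition 5.** *For each $\omega\in\Omega$, the stationary Gibbs sampler for $\pi_\omega$ produces a regular path with probability at least $0.9$.*

Propositions 3–5 are proved in the Appendix.

### 3.3 Interpolating a constant along the path

The following is the central step. Although the path has $n$ points, the cost of interpolation is only of order $n/\tau$.

**Proposition 6.** *For every regular path there are vectors $\mathbf f,\mathbf g$ such that*
$$\langle\mathbf f,\Phi(w(x))\rangle+\langle\mathbf g,\Psi(x)\rangle=1\ \text{ for all }x\in\mathcal N_q\cap K,\qquad|\mathbf f|^2+|\mathbf g|^2\le C_1n/\tau,$$
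*where $C_1$ depends only on $q$ and $\alpha$.*

**Proof.** We first build linear functions that form an approximate partition of unity along the path. Let $L=\lceil\tau\rceil$ and $I=\lceil(n-1)/L\rceil$. For $0\le i\le I$ and $0\le t<n$, put
$$\beta_i(t)=(1-|t-iL|/L)_+ .$$
These tent functions sum to one, and there are at most $3n/\tau$ of them.

The matrix $\Gamma=(\rho^{|s-t|})_{s,t<n}$ has the tridiagonal inverse
$$\Gamma^{-1}=(\rho\Lambda+\Lambda')/(1-\rho^2).$$
Here $\Lambda$ is the graph Laplacian of the path $0,1,\dots,n-1$. The matrix $\Lambda'$ is diagonal, with entries $1-\rho$ at the two ends and $(1-\rho)^2$ elsewhere. Since $1-\rho^2\ge1/\tau$,
$$\|\Gamma^{-1}\beta_i\|_1\le\tau\big(4/L+L/\tau^2+2/\tau\big)\le8 .$$

Define $v_i=\sum_s(\Gamma^{-1}\beta_i)(s)\,w(X_s)$ and $\ell_i(x)=\langle v_i,w(x)\rangle$. By (7),
$$|\ell_i-\beta_i(t)|\le8\Delta\ \text{ on }\mathcal M_t,\qquad|\langle v_i,v_j\rangle-\beta_i^{\mathsf T}\Gamma^{-1}\beta_j|\le64\Delta .$$
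If $|i-j|\ge2$, the supports of $\beta_i$ and $\beta_j$ are at distance at least two, so $\beta_i^{\mathsf T}\Gamma^{-1}\beta_j=0$. Hence
$$|v_i|\le C,\qquad|\langle v_i,v_j\rangle|\le64\Delta\ \text{ for }|i-j|\ge2. \tag{8}$$

Next we improve the accuracy from $\Delta$ to order $n\Delta^p$, multiplying only neighbouring functions. The polynomial
$$\psi(z)=\sum_{r=p}^{2p-1}\binom{2p-1}{r}z^r(1-z)^{2p-1-r}$$
is divisible by $z^p$ and satisfies $\psi(z)+\psi(1-z)=1$. Put $\psi_i=\psi(\ell_i)$ and $\psi_{-1}=\psi_{I+1}=0$, and define
$$f_i=\psi_i\sum_{r=0}^{p-1}(1-\psi_{i-1}-\psi_i-\psi_{i+1})^r,\qquad f=\sum_{i=0}^If_i .$$

Fix $t$, and choose $i<I$ with $iL\le t\le(i+1)L$. On $\mathcal M_t$, both $\psi_j$ and $f_j$ are $O(\Delta^p)$ for $j\notin\{i,i+1\}$. Also $\Sigma:=\psi_i+\psi_{i+1}=1+O(\Delta)$ there. Thus
$$f_i+f_{i+1}=\Sigma\sum_{r<p}(1-\Sigma)^r+O(\Delta^p)=1-(1-\Sigma)^p+O(\Delta^p),$$
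and so $|f-1|\le Cn\Delta^p$ on every $\mathcal M_t$.

Each $f_i$ is a combination, with bounded coefficients, of boundedly many products $\ell_{j_1}\cdots\ell_{j_r}$. In each product $p\le r\le D$, and all indices are within one of $i$. Replacing each product by $v_{j_1}\otimes\dots\otimes v_{j_r}$ gives a vector $\mathbf f_i$ with $f_i=\langle\mathbf f_i,\Phi(w)\rangle$. By (8), $|\mathbf f_i|\le C$, and $|\langle\mathbf f_i,\mathbf f_j\rangle|\le C\Delta^p$ when $|i-j|\ge4$. By (4), the sum $\mathbf f=\sum_i\mathbf f_i$ therefore satisfies
$$|\mathbf f|^2\le Cn/\tau+Cn^2\Delta^p\le Cn/\tau .$$

Finally, apply Proposition 3 to $g=1-f$. It gives $\mathbf g$ with $|\mathbf g|\le Cn^{\kappa+1}\Delta^p\le1$. $\square$

### 3.4 Proof of Theorem 1

Choose $\eta_0$ so that $\eta_0^2C_1\le1$. Draw $\omega$, run the sampler for $\pi_\omega$, and let $\hat\mu$ be any $q$-local estimator.

Relative to the law of the stationary Gaussian sampler, a path $\mathbf x=(\mathbf x_0,\dots,\mathbf x_{n-1})$ has density $G_\omega(\mathbf x)/\gamma(e^{W_\omega})$, where
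$$G_\omega(\mathbf x)=e^{W_\omega(\mathbf x_0)}\prod_{t=1}^{n-1}\frac{e^{W_\omega(\mathbf x_t)}}{(E^\gamma_{j_t}e^{W_\omega})(\mathbf x_{t-1})}. \tag{9}$$
Here $j_t$ is the co-ordinate changed at time $t$, and $E_j^\gamma$ is the Gaussian conditional expectation. So $G_\omega(\mathbf x)$, like $\hat\mu$, depends on $\omega$ only through the restriction of $W_\omega$ to $\mathcal N_q$.

Fix a regular path. Let $e$ be the unit vector in the direction $(1,-\eta\mathbf f,-\eta\mathbf g)$ given by Proposition 6. Its first entry is at least $1/\sqrt2$. Moving $\omega$ along $e$ leaves $Z_\omega$ unchanged on $\mathcal N_q\cap K$, and $Z_\omega$ vanishes off $K$. Write $\omega=\omega^\perp+ze$, where $z$ is standard normal and independent of $\omega^\perp$. Then neither $G_\omega(\mathbf x)$ nor $\hat\mu$ depends on $z$.

Consider the event
$$\mathcal B=\big\{\text{the path is regular},\ |\omega_0|\le3,\ |\hat\mu-\varepsilon'a\sin(\eta\omega_0)|\le\varepsilon'a\eta/20\big\}.$$
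On $[-3,3]$, the function $\omega_0\mapsto\sin(\eta\omega_0)$ has slope at least $\eta/2$. For fixed $\mathbf x$ and $\omega^\perp$, the values of $z$ allowed by $\mathcal B$ therefore lie in an interval of length $\sqrt2/5$. Such an interval has Gaussian measure at most $3/20$. Integrating first over $z$, and using the bounds on the normalizing constant, gives
$$\Pr(\mathcal B)\le\tfrac43\cdot\tfrac3{20}\cdot\tfrac54=\tfrac14 .$$

With probability at least $0.81$, we have $\omega\in\Omega$ and a regular path. By (5), it follows that with probability at least $1/2$ we have $W_\omega\in\mathcal W_\varepsilon$ and
$$|\hat\mu-\pi_\omega(F)|\ge\varepsilon'(a\eta/20-C/n)\ge c\,\varepsilon\sqrt{\tau/n}.$$
Hence some $W_\omega\in\mathcal W_\varepsilon$ has mean squared error at least $c\varepsilon^2\tau/n\ge c\varepsilon^2\tau_m/n$. $\square$

## 4 Better Control Variates When Few Modes Are Slow

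When few modes are slow, the run contains enough information to fit polynomials of high degree in them. Put $T=n/\tau_1$ and
$$\tilde F=F(1-e^{-W}),\qquad V_\nu=h_\nu e^{-W},\qquad\mathcal I=\Big\{\nu\ne0:\ \prod_i(i+1)^{\nu_i}\le T^{1/12}\Big\}.$$
Then $\pi(\tilde F)=\pi(F)$, and $\pi(V_\nu)=0$ for $\nu\ne0$. The index set allows higher degrees in slower modes. Define
$$\hat\theta_\nu=\frac{\mu_n(\tilde Fh_\nu)-\mu_n(\tilde F)\mu_n(h_\nu)}{\mu_n(e^{-W})},\qquad\hat\mu=\mu_n(\tilde F)-\sum_{\nu\in\mathcal I}\hat\theta_\nu\,\mu_n(V_\nu). \tag{10}$$
This estimator evaluates the target only at the visited states, so it is $0$-local.

**Theorem 2.** *If $n\ge2\tau_1$, then for every $W\in\mathcal W_\varepsilon$ the estimator (10) satisfies*
$$E\big[(\hat\mu-\pi(F))^2\big]\le\frac{C\varepsilon^2\tau_*}{n},\qquad\text{where}\quad\tau_*=\max_{1\le m\le d}\frac{\tau_m\log(m+1)}{\log T}.$$

**Proof.** Let $\bar F=\tilde F-\pi(F)$ and $g=\bar Fe^W=F(e^W-1)-\pi(F)e^W$. Since $|\tilde F|\le2\varepsilon|F|$, we have $|\pi(F)|\le C\varepsilon$ and $\|\bar F\|_{L_8(\pi)}\le C\varepsilon$. Also $\gamma(g)=0$, and the Hermite coefficients of $g$ satisfy
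$$\sum_\nu|\nu|g_\nu^2=\gamma(|\nabla_\xi g|^2)\le C\varepsilon^2. \tag{11}$$
With $g_\perp=\sum_{\nu\notin\mathcal I}g_\nu h_\nu$, the error is
$$\hat\mu-\pi(F)=\mu_n(g_\perp e^{-W})+\sum_{\nu\in\mathcal I}(g_\nu-\hat\theta_\nu)\mu_n(V_\nu). \tag{12}$$

*The first term.* Take a nonzero $\nu\notin\mathcal I$, and let $m$ be its largest index with $\nu_m>0$. Then $|\nu|\log(m+1)\ge\frac1{12}\log T$ and $(\sum_i\nu_i/\tau_i)^{-1}\le\tau_m$. By (1), we also have $d\log(d+1)\le4\tau_*\log T$. Hence
$$d+\Big(\sum_i\nu_i/\tau_i\Big)^{-1}\le60\,\tau_*|\nu| .$$
Proposition 1 and (11) give $\|g_\perp\|_{-1,\gamma}^2\le C\varepsilon^2\tau_*$. Now $\pi(g_\perp e^{-W}h)=\gamma(g_\perp h)/\gamma(e^W)$ for every $h$. So, by (a) and (b), the first term of (12) has second moment at most $C\varepsilon^2\tau_*/n$.

*The second term.* For $r\in\{4,8\}$ and $\pi(h)=0$, we claim that
$$\|\mu_n(h)\|_r\le CT^{-1/2}\|h\|_{L_r(\pi)}. \tag{13}$$
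Put $L=\lceil\tau_1\rceil$. By the gap bound and Riesz–Thorin interpolation, $P^{jL}-\pi$ has norm at most $2e^{-cj}$ on $L_r(\pi)$. The Poisson equation for $P^L$ and $h$ thus has a solution of norm at most $C\|h\|_{L_r(\pi)}$. Split the times into $L$ residue classes. On each class, the martingale decomposition and Burkholder's inequality bound the $L_r$ norm of the sum by $C\sqrt T\|h\|_{L_r(\pi)}$. Adding over the classes proves (13).

Next write
$$\hat\theta_\nu-g_\nu=\frac{\mu_n(\bar Fh_\nu-g_\nu e^{-W})-\mu_n(\bar F)\mu_n(h_\nu)}{\mu_n(e^{-W})}.$$
Both $\bar Fh_\nu-g_\nu e^{-W}$ and $\bar F$ have mean zero under $\pi$, and the denominator is at least $1/2$. Gaussian hypercontractivity states that $\|h_\nu\|_{L_r(\gamma)}\le(r-1)^{|\nu|/2}$. With (13) and Hölder's inequality, this gives
$$\|\hat\theta_\nu-g_\nu\|_4\le C\varepsilon T^{-1/2}7^{|\nu|/2},\qquad\|\mu_n(V_\nu)\|_4\le CT^{-1/2}3^{|\nu|/2}.$$
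By the definition of $\mathcal I$,
$$\sum_{\nu\in\mathcal I}5^{|\nu|}\le T^{1/4}\prod_{i\ge1}\big(1-5(i+1)^{-3}\big)^{-1}\le CT^{1/4}.$$
So the second term of (12) has second moment at most $C\varepsilon^2T^{-3/2}$. This is at most $C\varepsilon^2\tau_*/n$, because $\tau_*\ge\tau_1\log2/\log T$. $\square$

**Corollary 1.** *Fix $q\ge1$ and $\beta>0$. Let $d$, $Q$ and $\varepsilon\in(0,1/2]$ vary with $n\to\infty$, subject to $n\ge\tau_1^{1+\beta}$. The following are equivalent.*

1. *The rate of Proposition 2 is minimax, that is, $\liminf n\mathcal R_q/(\varepsilon^2\tau_1)>0$.*
2. *There is $\alpha\in(0,1)$ such that, for all large $n$, at least $n^\alpha$ of the $\tau_i$ are at least $\alpha\tau_1$.*

**Proof.** If the second statement holds, apply Theorem 1 with $m=\lceil n^\alpha\rceil$.

Suppose it fails, and fix $\alpha\in(0,1)$. For infinitely many $n$, every index $m$ has either $m<n^\alpha$ or $\tau_m<\alpha\tau_1$. Since $m\le d\le n$, in both cases $\tau_m\log(m+1)\le\tau_1(\alpha\log n+\log2)$. Also $\log T\ge\frac\beta{1+\beta}\log n$. By Theorem 2, the lower limit in the first statement is at most $C\alpha(1+\beta)/\beta$. Let $\alpha\to0$. $\square$

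## 5 Examples

In Examples 1 and 2, $d$ is large and $\tau_1^{1+\beta}\le n\le d^{\,r}$ for fixed $\beta$ and $r$. Implied constants may depend on $q$ and on the fixed exponents.

**Example 1. Correlated pairs.** Let $\gamma$ consist of $d/2$ independent bivariate normals with correlation $\varrho\in[0,1)$. This is a product of copies of the first example of Dellaportas and Kontoyiannis (2010). Here $\tau_1=\dots=\tau_{d/2}=d/(1-\varrho)$, so Proposition 2 and Theorem 1 give
$$\mathcal R_q\asymp\frac{\varepsilon^2d}{(1-\varrho)\,n}.$$
Co-ordinate control variates are minimax up to a constant, and no local estimator removes the factor $1/(1-\varrho)$.

**Example 2. A Gaussian Markov field.** On a cycle of $d$ sites, let $Q_{ij}=-\varrho/2$ for neighbouring sites, where $1-\varrho=d^{-s}$. The eigenvalues are $1-\varrho\cos(2\pi i/d)$.

If $0<s<2$, then of order $d^{1-s/2}$ modes have $\tau_i\ge\tau_1/2$, and $\mathcal R_q\asymp\varepsilon^2\tau_1/n$. If $s\ge2$, then $\tau_m\le C\tau_1/m^2$, and the estimator (10) achieves $O(\varepsilon^2\tau_1/(n\log n))$. On this polynomial scale, the transition occurs when the correlation length reaches the size of the system.

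**Example 3. Optimizing the coefficients does not suffice.** Suppose that $d\ge2$ and that $x_1$ is independent of $x'=(x_2,\dots,x_d)$ under $\gamma$. We may then take $\xi_1$ to be a function of $x'$. Let
$$h=\cos\xi_1,\qquad\pi=\big(1+\tfrac\varepsilon2h\sin F\big)\gamma .$$
Direct differentiation shows that this target belongs to our class.

The function $U_1$ is orthogonal to all functions of $x'$. The map $x'\mapsto-x'$ preserves $\pi$ and $h$, and changes the sign of $U_j$ for $j\ge2$. So for every $\theta$,
$$\operatorname{Cov}_\pi(F-\langle\theta,U\rangle,h)=\tfrac\varepsilon2e^{-1/2}\operatorname{Var}_\gamma(h).$$
Since $\mathcal E_\pi(h)\le3/\tau_1$, fact (a) shows that the asymptotic variance is at least $c\varepsilon^2\tau_1$ for every $\theta$. When such a $Q$ has few slow modes, Theorem 2 therefore improves on the co-ordinate method itself, and not just on the bound in Proposition 2.

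## 6 Extension to Longer Runs

Theorem 1 requires $n$ to be polynomial in the number $m$ of slow modes. At the cost of logarithms, the lower bound extends to $n\le\exp(m^{1/5})$.

**Theorem 3.** *For every $q\ge1$ there are $c>0$ and $n_0$, depending only on $q$, with the following property. For all $d$, $Q$ and $\varepsilon\in(0,1/2]$, if $n\ge\max\{\tau_1,n_0\}$ and $(\log n)^5\le m\le d$, then*
$$\mathcal R_q\ge\frac{c\,\varepsilon^2\tau_m}{n(\log n)^4}.$$

The proof is in the Appendix. Theorem 2 shows that some loss relative to Theorem 1 is unavoidable in this range.

## 7 Concluding Remarks and Further Extensions

*Summary.* Near a Gaussian, co-ordinate control variates leave a mean squared error of order at most $\varepsilon^2\tau_1/n$. For runs with $n\ge\tau_1^{1+\beta}$, this rate is optimal among local estimators exactly when polynomially many modes are about as slow as the slowest. In that case, knowing all the conditionals along the path is worth only a constant factor more than knowing their means.

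*Applicability.* The lower bounds concern the worst case over $\mathcal W_\varepsilon$. Richer control variates may do much better on targets with additional structure. The hard targets are not conjugate, but the estimator is given their conditionals free of charge. Procedures that evaluate the target elsewhere, for instance by running a different sampler, are not covered. The finite-sample upper bounds use the Gaussian $\gamma$, which is assumed known.

*Further extensions.* We have not determined the best dependence of $c$ on $\alpha$ in Theorem 1, or the exact order of $\mathcal R_q$ when few modes are slow. It would also be interesting to treat other samplers. The polynomial part of Proposition 6 uses only the overlap condition (7), and may be useful there.

## Appendix: Proofs of Propositions 3, 4, 5 and Theorem 3

For a set $S$ of $q$ co-ordinates, $\Pi_S$ denotes the orthogonal projection onto the span of $\{b_j:j\in S\}$. There are at most $n^q$ such sets.

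**Proof of Proposition 3.** Let $\delta=n^{-4q-12}$. Take a smooth $\phi\ge0$, supported in $[-1,1]^{2q+1}$, whose integer translates sum to one. Take a smooth, compactly supported $\chi$ on $\mathbb R$ that equals one on $[-1,1]$. Consider all functions
$$\phi(Ax/\delta-v)\prod_{j\in S}(x_j-z_j)^{r_j}\chi(x_j-z_j). \tag{14}$$
Here $v$ is an integer vector for which the first factor is not identically zero on $K$. Also $|S|\le q$, $1\le r_j\le D$, and the $z_j$ are integers with $|z_j|\le3n^4$. The number of these functions and their $C^2$ norms are at most $C_Dn^{\kappa_1}$, where $\kappa_1$ depends only on $q$.

Fix a separated path, and a $v$ for which the cell
$$\mathcal C_v=\{x\in\mathcal N_q\cap K:\ \phi(Ax/\delta-v)\ne0\}$$
is nonempty. By (S2), this cell has diameter at most $Cn^{-4}$.

Each $x\in\mathcal C_v$ agrees with some visited state outside at most $q$ co-ordinates. Call the co-ordinates of agreement *pinned* for $x$. By (S1), all points of $\mathcal C_v$ that are pinned at $j$ have the same $j$th co-ordinate. Let $x^v_j$ be that common value. If no point is pinned at $j$, use the $j$th co-ordinate of an arbitrary point of the cell. Then every $x\in\mathcal C_v$ differs from $x^v$ in at most $q$ co-ordinates, and by at most $Cn^{-4}$ in each.

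Expand $g$ in powers of $x-x^v$, and delete the monomials that involve more than $q$ co-ordinates. The resulting polynomial $g_v$ equals $g$ on $\mathcal C_v$.

Put $g_*=\max_t\sup_{\mathcal M_t}|g|$. Each cube $x^v+[-1,1]^S$ with $|S|\le q$ lies in some $\mathcal M_t$. By equivalence of norms on polynomials of degree at most $D$ in $q$ variables, the coefficients of $g_v$ are at most $C_Dg_*$. After re-expanding about an integer point $z$ nearest to $x^v$, they are at most $C_Dn^qg_*$. The corresponding factors $\chi(x_j-z_j)$ equal one on $\mathcal C_v$.

On $\mathcal N_q\cap K$ we have $g=\sum_v\phi(Ax/\delta-v)g_v$. So $g$ agrees there with a combination of the functions (14), with coefficients at most $C_Dn^qg_*$. Let $\Psi$ list these functions, each multiplied by $n^{-2\kappa_1-6}$. For large $n$ the constants $C_D$ are absorbed, and $\kappa=3\kappa_1+q+7$ works. $\square$

**Proof of Proposition 4.** Write $H(w)=\langle J,\Phi(w)\rangle$. For $r=0,1,2$, consider the Gaussian process $\partial_v^rH(w)$, indexed by $w,v\in\mathbb R^k$ with $|w|\le2$ and $|v|\le1$. It vanishes at the origin. Its increments have standard deviation at most $C(|w-w'|+|v-v'|)$, with $C$ independent of $k$. The Sudakov–Fernique comparison with a linear process bounds the expected supremum of its absolute value by $C\sqrt k$.

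By Markov's inequality, the following hold together with probability at least $0.95$:

* $|\omega_0|\le3$;
* $H$, its gradient and its Hessian are bounded by $C\sqrt k$ on $\{|w|\le2\}$;
* $\|\langle J',\Psi\rangle\|_{C^2}\le n^{-4}$.

On this event, $\zeta_0(|w|)(\eta\omega_0+H(w))$ has $C^2$ norm at most $C\sqrt k$ as a function of $w$. Substituting $w=Bx/\sqrt k$ gives the leading terms in (6). Every other term contains either $\langle J',\Psi\rangle$, one of its derivatives, or a derivative of $\zeta_0(|x|/n^4)$. Each such term is a factor $O(n^{-4})$ times a factor $O(n)$. This proves (6).

The quantities $(\partial_vF)^2$, $|Bv|^2$ and $|v|^2/n$ are all at most $\langle v,Qv\rangle$. Therefore
$$|\partial_v^2W_\omega|\le C\varepsilon'\big[(\partial_vF)^2+(\partial_vZ_\omega)^2+|\partial_v^2Z_\omega|\big]\le Cc_0\varepsilon\langle v,Qv\rangle,$$
and $W_\omega\in\mathcal W_\varepsilon$ if $c_0$ is small.

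Both cutoffs equal one outside a set of $\gamma$-measure $O(n^{-6})$. Hence $\sin Z_\omega$ is within $Cn^{-3}$ of $\sin(\eta\omega_0+H(w))$ in $L_2(\gamma)$. Under $\gamma$, $F$ is independent of $w$, with $\gamma(\sin F)=0$ and $\gamma(F\sin F)=e^{-1/2}$. So
$$\pi_\omega(F)=\varepsilon'\Big[e^{-1/2}\operatorname{Im}\big(e^{i\eta\omega_0}\gamma(e^{iH(w)})\big)+O(n^{-3})\Big].$$

The covariance function of $H$ is $R(w,w')=\sum_{r=p}^D\langle w,w'\rangle^r$. As a function of $J$, the number $\gamma(e^{iH(w)})$ has mean
$$a_0=\gamma(e^{-R(w,w)/2})\ge c .$$
With $w,w'$ independent, its variance is
$$E\Big[e^{-(R(w,w)+R(w',w'))/2}\big(e^{R(w,w')}-1\big)\Big]\le E|R(w,w')|\le Ck^{-p/2}\le Cn^{-6}.$$
By Chebyshev's inequality, it is within $1/n$ of $a_0$ with probability at least $0.95$. Let $\Omega$ be the intersection of the two events, and take $a=e^{-1/2}a_0$. $\square$

**Proof of Proposition 5.** *Separation.* Let $j_t$ be the co-ordinate updated at time $t$. Given the past and $j_t$, its new value has a density bounded by $2$. A union bound over pairs of times shows that (S1) fails with probability at most $4/n$.

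For $|S|\le2q$, define
$$\varphi_S(x)=\sum_jx_j\prod_{i\in S}\frac{j-i}{d}.$$
Then $|\varphi_S(x)|\le4^q|Ax|$. The coefficient of $x_j$ is zero for $j\in S$, and has modulus at least $n^{-2q}$ otherwise. By another union bound, with probability at least $1-4/n$,
$$|\varphi_S(X_t-X_s)|\ge n^{-4q-3}\quad\text{whenever } s<t,\ |S|=2q,\ j_t\notin S. \tag{15}$$

Let $x,x'\in\mathcal N_q\cap K$. They agree with some $X_s$ and $X_t$, say with $s\le t$, outside a set $S$ of size $2q$. There are two cases.

* All updates in $(s,t]$ lie in $S$. Then $x-x'$ is supported on $S$, and the functionals $\varphi_{S\setminus\{j\}}$, $j\in S$, give $|x-x'|\le Cn^{2q}|A(x-x')|$.
* Otherwise, let $t'$ be the last time in $(s,t]$ with $j_{t'}\notin S$. Then $\varphi_S(x'-x)=\varphi_S(X_{t'}-X_s)$, to which (15) applies, while $|x-x'|\le4n^4$.

In both cases (S2) holds for large $n$.

*Overlaps.* Write $Y\prec b$ if $\|Y\|_r\le C_{r,\delta}n^\delta b$ for all $r\ge1$ and $\delta>0$, uniformly in $\omega\in\Omega$ and in all indices. This relation is preserved by products, and by maxima over polynomially many variables. Let $Y_t=BX_t$ and $M(x)=1+\|Qx\|_\infty$. Since the law of $X_t$ is at most $3\gamma$,
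$$M(X_t)\prec1,\qquad|Y_t|^2-k\prec\sqrt k,\qquad|\Pi_SY_t|\prec1,\qquad|B(Q-\lambda I)X_t|\prec\lambda .$$
Given the current state $x$ and the chosen co-ordinate, the size of the next step has $r$th moment at most $C_rM(x)^r$. This follows by comparison with the Gaussian conditional.

Let $u_j=E_j\partial_jW_\omega$. For $j\ge2$ we have $|\partial_jW_\omega|\le|\partial_jZ_\omega|$, because $F$ depends only on $x_1$. By (6),
$$|u_j(x)|\le|\partial_jZ_\omega(x)|+CM(x)\big(k^{-1/2}|b_j|^2+n^{-3}\big).$$
Using (3), (6) and $\lambda\ge1/n$, we get $\sum_{j\ge2}u_j^2\le C\lambda M^2$. Since $b_1=0$, it follows that $|Bu|\le C\lambda M$. By (2),
$$Y_{t+1}=\rho Y_t+\Theta_t+\Xi_{t+1},\qquad\Theta_t=d^{-1}\big[Bu(X_t)-B(Q-\lambda I)X_t\big],$$
where the $\Xi_t$ are martingale differences. Here $|\Theta_t|\prec1/\tau$ and $|\Xi_t|\prec1$.

For $s\le t$, iterating gives
$$\langle Y_s,Y_t\rangle-\rho^{t-s}|Y_s|^2=\sum_{l=s}^{t-1}\rho^{t-1-l}\langle Y_s,\Theta_l+\Xi_{l+1}\rangle .$$
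The weights sum to at most $\tau$, so the terms in $\Theta$ contribute $\prec\sqrt k$. The conditional variance of $\langle Y_s,\Xi_{l+1}\rangle$ is at most
$$Cd^{-1}M(X_l)^2\sum_j\langle Y_s,b_j\rangle^2\le CM(X_l)^2|Y_s|^2/\tau .$$
The martingale part thus has predictable variation $\prec k$ and largest increment $\prec\sqrt k$.

Burkholder (1973, Theorem 21.1) bounds the $L_r$ norm of a martingale by $C_r$ times the sum of the $L_r$ norms of its largest increment and of the square root of its predictable variation. So the martingale part is also $\prec\sqrt k$, and
$$\langle w(X_s),w(X_t)\rangle-\rho^{|s-t|}\prec k^{-1/2}.$$

Finally, suppose that $x\in K$ differs from $X_t$ only on $S$. Then $w(x)-w(X_t)$ lies in the range of $\Pi_S$, so
$$|\langle w(X_s),w(x)-w(X_t)\rangle|\le|\Pi_Sw(X_s)|\,(2+|w(X_t)|)\prec k^{-1/2}.$$
A further move of $\ell_1$-length $q+1$ changes $w$ by at most $(q+1)/\sqrt k$. The supremum of the left side of (7) is therefore $\prec k^{-1/2}$. Since $k\ge n^{\alpha/3}$, it exceeds $k^{-1/4}$ with probability tending to zero. $\square$

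**Proof of Theorem 3.** Now let $y=Bx$ consist of $m-1$ orthonormal linear combinations of $\xi_1,\dots,\xi_m$ that are uncorrelated with $F$. Then $B^{\mathsf T}B\preceq Q$ and $\|B\|^2\le\lambda_m$.

For a large absolute constant $C_2$, define $r\ge2$ and $N$ by
$$e^{r^2/2}=C_2\,r\,n/\tau_m,\qquad N=\lfloor e^{r^2/2}\rfloor .$$
For large $n$ we have $r\le C\sqrt{\log n}$ and $N\le n^2$. A random choice gives unit vectors $u_1,\dots,u_N\in\mathbb R^{m-1}$ such that, for all $i\ne j$ and all $S$,
$$|\langle u_i,u_j\rangle|\le\delta,\qquad|\Pi_Su_i|\le\delta,\qquad\text{where}\quad\delta=C\sqrt{(\log n)/m}\le C(\log n)^{-2}.$$

*The targets.* Put $z_i=r\langle u_i,y\rangle-r^2$, and
$$\Lambda_1=\log\sum_S\exp\sqrt{1+|\Pi_Sy|^2},\qquad\Lambda_2=\log\sum_ie^{z_i}.$$
As functions of $y$, their gradients are bounded by $1$ and $r$, and their Hessians by $2$ and $r^2$, respectively.

Choose smooth functions $\chi,\phi$ with values in $[0,1]$. Let $\chi$ equal $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\phi$ be supported in $[0,3]$ and equal $1$ on $[1,2]$. Define
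$$g_i=r^{-2}\,\phi(z_i)\,\chi\big(\Lambda_1-(q+3)\log n\big)\,\chi(\Lambda_2-5).$$
Where $\Lambda_2\le6$, at most $e^6$ of the $z_i$ are nonnegative. So for any signs $\omega_i$, the sum $\sum_i\omega_ig_i$ has $C^2$ norm at most $C$ in the variable $y$. If $\varepsilon'$ is a small constant multiple of $\varepsilon$, the probability measures
$$\pi_\omega=\Big(1+\varepsilon'\sin F\sum_i\omega_ig_i\Big)\gamma$$
belong to our class. Their means are $\pi_\omega(F)=\varepsilon'e^{-1/2}\sum_i\omega_i\gamma(g_i)$.

*The mass of a bump.* The event $\{1\le z_i\le2\}$ has $\gamma$-probability at least $ce^{-r^2/2}/r\ge n^{-2}$. Since $r^2\delta\to0$, conditionally on this event each $e^{z_j}$ with $j\ne i$ has mean at most $2e^{-r^2/2}$. So $e^{\Lambda_2}$ has conditional mean at most $e^2+2$, and $\Lambda_2\le5$ with conditional probability at least $3/4$. Also $\gamma(e^{\Lambda_1})\le Cn^q$, which gives
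$$\gamma\{\Lambda_1>(q+3)\log n\}\le Cn^{-3}. \tag{16}$$
Hence $\gamma(g_i)\ge cr^{-3}e^{-r^2/2}$.

*The chance of seeing a bump.* Say that $g_i$ is *seen* if it is not identically zero on $\mathcal N_q$. By (16), except with probability $Cn^{-2}$, we have $|\Pi_SBX_t|\le(q+3)\log n$ for all $t$ and $S$.

Suppose this holds, and that $g_i(x)\ne0$ for some $x$ differing from $X_t$ only on $S$. Then
$$|\langle u_i,B(x-X_t)\rangle|\le C\delta\log n\le1/r,$$
so $z_i(X_t)\ge-1$. Thus $h(X_t)=1$, where $h=\min\{1,(z_i+2)_+\}$.

For a stationary reversible chain,
$$E\max_{t<n}h(X_t)^2\le C\big(\pi(h^2)+n\,\mathcal E_\pi(h)\big). \tag{17}$$
This follows from the forward–backward decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al. (2006). Indeed,
$$h(X_{t+1})-h(X_{t-1})=[h(X_{t+1})-Ph(X_t)]-[h(X_{t-1})-Ph(X_t)].$$
The brackets are forward and backward martingale differences, each of variance at most $2\mathcal E_\pi(h)$. Summing over alternate times and applying Doob's inequality gives (17).

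The Gaussian tail bound, the Poincaré inequality in each co-ordinate, and (b) give
$$\pi_\omega(h^2)\le Ce^{-r^2/2},\qquad\mathcal E_{\pi_\omega}(h)\le Cre^{-r^2/2}/\tau_m,$$
with absolute constants. So the right side of (17) is at most $C/C_2$. For $C_2$ and $n$ large, each bump is therefore seen with probability at most $1/2$.

*Conclusion.* Choose the signs independently and uniformly. The path density (9) and the estimator depend only on the signs of the bumps that are seen. Given the path and those signs, the remaining signs are still independent and uniform. The Bayes risk is thus at least
$$\tfrac12\,\varepsilon'^2e^{-1}\sum_i\gamma(g_i)^2\ge c\,\varepsilon^2r^{-6}e^{-r^2/2}\ge\frac{c\,\varepsilon^2\tau_m}{n\,r^7}.$$
Since $r^7\le C(\log n)^4$, the theorem follows. $\square$

## References

Alexopoulos, A., Dellaportas, P. and Titsias, M. K. (2023). Variance reduction for Metropolis–Hastings samplers. *Statist. Comput.* 33. arXiv:2203.02268.

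Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* 24.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Assaraf, R. and Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Belomestny, D., Goldman, A., Naumov, A. and Samsonov, S. (2023). Theoretical guarantees for neural control variates in MCMC. arXiv:2304.01111.

Belomestny, D., Iosipoi, L., Moulines, E., Naumov, A. and Samsonov, S. (2020). Variance reduction for Markov chains with application to MCMC. *Statist. Comput.* 30. arXiv:1910.03643.

Berg, S., Zhu, J. and Clayton, M. K. (2019). Control variates and Rao-Blackwellization for deterministic sweep Markov chains. arXiv:1912.06926.

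Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.

Creutzig, J., Dereich, S., Müller-Gronbach, T. and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9.

Dellaportas, P. and Kontoyiannis, I. (2010). Control variates for reversible MCMC samplers. arXiv:1008.1355. Journal version in *J. R. Stat. Soc. B* 74 (2012).

Greenwood, P. E., McKeague, I. W. and Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* 26.

Henderson, S. G. (1997). *Variance Reduction via an Approximating Markov Process.* PhD thesis, Stanford University.

Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

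Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Mira, A., Solgi, R. and Imparato, D. (2013). Zero variance Markov chain Monte Carlo for Bayesian estimators. *Statist. Comput.* 23.

Naor, A., Peres, Y., Schramm, O. and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.

Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.

Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *J. Amer. Statist. Assoc.* 95.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56. arXiv:1801.01797.

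Ritter, K. (2000). *Average-Case Analysis of Numerical Problems.* Lecture Notes in Mathematics 1733, Springer.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B* 59.

South, L. and Sutton, M. (2024). Control variates for MCMC. arXiv:2402.07349.
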